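\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\URP}{\mathbb{P}^{\mathrm{R}}}
\newcommand{\IRP}{\mathrm{IRP}}

\title{Inductive randomness predictors:\\a simple proof of domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk has shown that, for IID data, inductive conformal predictors are inadmissible,
  and he has constructed separation predictors that dominate them.
  This paper derives both results from one short counting argument:
  the random number used to smooth a conformal p-value may be replaced
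  by any p-value computed from the unordered bag of nonconformity scores.
  The argument recovers Vovk's formula exactly
  and does not need his assumption that the scores are continuously distributed.
  It also gives a deterministic p-value that is strictly below the conformal one
  unless all scores coincide, in which case no improvement is possible.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Conformal prediction is usually applied under the assumption of randomness,
that is, to independent and identically distributed (IID) examples.
Its proof of validity uses only their exchangeability,
and so independence leaves some room for improvement.
The aim of this paper is to give a simple proof that this room can be used.

\citet{Nouretdinov2003} showed that the room is small,
up to the unspecified constants of the algorithmic theory of randomness.
\citet{VovkUniversality} obtained explicit bounds,
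among them an average loss of at most a factor of $\e$ for e-values.
The result in the opposite direction, which is our subject,
is due to \citet{VovkIRP}.
It compares inductive conformal predictors (ICPs)
with the wider class of inductive randomness predictors (IRPs),
and it comes in two forms.
The qualitative form (his Proposition~5) says that no ICP is admissible.
The quantitative form (his Propositions~6 and~8 and Corollary~9)
gives explicit p-values for ``separation IRPs'' and shows that they dominate the conformal ones.
We prove both forms in full.
We do not revisit the upper bound of $\e$, which that paper quotes from \citet{VovkUniversality},
or its computations for finite summary spaces.

The only earlier proofs that we know of are those in \citet[Sects.~A.2--A.4]{VovkIRP}.
The qualitative form has a short proof there, based on an explicit maximization.
Most of the work goes into the quantitative form.
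Its proof treats the top rank separately and then uses induction on the rank of the test score.
It splits the relevant event according to the interval containing the test score
and the position of that score inside the interval,
and it evaluates each piece as a product of five factors,
one of which requires the absence of ties.

Our simplification is to forget which score is the test score.
Once the rank of the test score is known,
separation is a property of the bag of all scores,
and any property of the bag can be carried through
the usual counting proof of conformal validity at no cost.
This removes the induction, the analysis inside the intervals, and the continuity assumption.
That the improvement is strict then follows from the pigeonhole principle.

Several ingredients are borrowed.
The counting proof and smoothed conformal p-values are standard \citep{ALRW}.
Viewing randomness as exchangeability plus a condition on the bag is Vovk's idea;
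for e-values it takes the form of a product decomposition \citep{VovkNonalgorithmic},
of which our Lemma~\ref{lem:main} is a relative for p-values.
The use of a dense sequence of thresholds comes from \citet{VovkIRP}.

Section~\ref{sec:definitions} gives the definitions and states the lemma.
We apply it to inadmissibility in Sect.~\ref{sec:inadmissible}
and to separation IRPs in Sect.~\ref{sec:SIRP},
and Sect.~\ref{sec:conclusion} contains closing comments.
The proofs, which rely on none of the results cited above, are in Appendix~\ref{app:proofs}.

We write $\N_1:=\{1,2,\dots\}$, let $1_E$ be the indicator of $E$, and set $\min\emptyset:=\infty$.

\section{Inductive conformal and randomness predictors}
\label{sec:definitions}

Our setting is that of \citet{VovkIRP}.
Examples $z=(x,y)$ belong to a product $\mathbf{Z}=\mathbf{X}\times\mathbf{Y}$
of non-empty measurable spaces,
and $\mathbf{Y}$ has a measurable subset $Y_0\notin\{\emptyset,\mathbf{Y}\}$.
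Fix $l,m\in\N_1$.
A data sequence $z_1,\dots,z_{l+m+1}$ consists of $l$ proper training examples,
$m$ calibration examples, and a test example.
An \emph{inductive nonconformity measure}, that is, a measurable $A:\mathbf{Z}^{l+1}\to\R$,
turns it into the \emph{scores}
\[
  \alpha_j:=A(z_1,\dots,z_l,z_{l+j}),
  \qquad j=1,\dots,m+1.
\]
The first $m$ are the \emph{calibration scores}, and the last is the \emph{test score}.
For IID examples the scores are IID given $z_1,\dots,z_l$,
so we can work on $\R^{m+1}$, where all events and functions will be Borel.
(Confining the scores to a summary space $\mathbf{S}\subseteq\R$
only narrows the class of their distributions, and so preserves our results.)

The \emph{upper randomness probability} of an event is $\URP(E):=\sup_Q Q^{m+1}(E)$,
where $Q$ ranges over all probability measures on $\R$.
A \emph{p-variable} is a function $P:\R^{m+1}\to[0,1]$
with $\URP(P\le\epsilon)\le\epsilon$ for all $\epsilon\in[0,1)$.
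We will use the standard way of making one.
If $J$ is a statistic with values in $\N_1\cup\{\infty\}$ and $t$ is $[0,1]$-valued, then
\begin{equation}\label{eq:standard}
  \URP(J\le i)\le t(i)\text{ for all $i$}
  \quad\Longrightarrow\quad
  t(J)\text{ is a p-variable},
\end{equation}
because $\{t(J)\le\epsilon\}$ is covered by the nested events $\{J\le i\}$ with $t(i)\le\epsilon$.

A p-variable $P$ is \emph{aggregating} if it is symmetric in the calibration scores.
The \emph{IRP based on $A$ and $P$} then outputs $P(\alpha_1,\dots,\alpha_{m+1})$.
The \emph{ICP based on $A$} outputs
\[
  \Pi:=\frac{K+1}{m+1},
  \qquad\text{where }
  K:=\left|\{j\le m\mid\alpha_j\ge\alpha_{m+1}\}\right|.
\]
An event or function is \emph{invariant} if it is symmetric in all $m+1$ scores,
so that it depends only on their bag.

\begin{lemma}\label{lem:main}
  For every $k\in\{0,\dots,m\}$ and every invariant event $E$,
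  \begin{equation}\label{eq:count}
    \URP(K<k+1_E)\le\frac{k+\URP(E)}{m+1}.
  \end{equation}
  Consequently, if $\tau_0,\dots,\tau_m$ are invariant p-variables, then
  \begin{equation}\label{eq:smooth}
    P:=\frac{K+\tau_K}{m+1}
  \end{equation}
  is an aggregating p-variable.
\end{lemma}

The proof, in Sect.~\ref{app:main}, lets each score in turn play the role of the test score.
In the absence of ties, \eqref{eq:smooth} is the smoothed conformal p-value
with $\tau_K$ in place of the uniform random number.
Clearly $P\le\Pi$, with strict inequality exactly when $\tau_K<1$.

\section{Inadmissibility of inductive conformal predictors}
\label{sec:inadmissible}

One IRP \emph{dominates} another if its output is at most that of the other on every data sequence,
and it does so \emph{strictly} if the two outputs sometimes differ.
An IRP is \emph{admissible} if no IRP strictly dominates it.
We call an ICP \emph{trivial} if it always outputs~1.

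By Lemma~\ref{lem:main}, all we need is an invariant p-variable that is sometimes below~1.
Under exchangeability there would be none,
since an exchangeable distribution can be concentrated on any one bag
(cf.\ \citealt[Sect.~3]{TBR}).
But IID scores have a guaranteed chance of lying close together.
Thresholds $c_1,\dots,c_i$ cut $\R$ into $i+1$ \emph{cells}, some possibly empty:
a number belongs to cell $j\in\{0,\dots,i\}$ if exactly $j$ thresholds are less than or equal to it.
Thus $u\le v$ lie in different cells if and only if $(u,v]$ contains a threshold.
For every $Q$, some cell has probability at least $1/(i+1)$, and so
\begin{equation}\label{eq:pigeon}
  Q^{m+1}(\text{all scores lie in one cell})\ge(i+1)^{-m-1}.
\end{equation}
In Sect.~\ref{app:inadmissible} we apply this to the rational thresholds and obtain the following.

\begin{proposition}\label{prop:inadmissible}
  No ICP is admissible.
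  Moreover, there is an aggregating p-variable $P\le\Pi$
  such that $P<\Pi$ whenever the scores are not all equal.
\end{proposition}

The exception is unavoidable:
taking $Q$ to be a point mass shows that every p-variable equals 1 on constant sequences.

\begin{remark}
  For inadmissibility alone, if the validity of $\Pi$ is taken as known,
  even the lemma can be skipped.
  Vovk's proof uses the event $D$ that the test score is the only score exceeding a fixed $a$,
  and his maximization can be replaced by counting.
  With $p:=Q((a,\infty))$, each of the $m+1$ events ``only $\alpha_j$ exceeds $a$''
  has probability $p(1-p)^m$,
  and one of the events ``all scores exceed $a$'' and ``none does''
  has probability $\max(p,1-p)^{m+1}\ge p(1-p)^m$.
  These $m+2$ events are disjoint, so $\URP(D)\le\frac{1}{m+2}$.
  Hence $\Pi$ may be lowered on $D$ from $\frac{1}{m+1}$ to $\frac{1}{m+2}$,
  as the only new sublevel set is $D$.
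  For a non-trivial ICP, some proper training sequence allows two different scores,
  and $D$ can occur if $a$ lies between them.
\end{remark}

\section{Separation inductive randomness predictors}
\label{sec:SIRP}

We first recall Vovk's construction.
Fix a \emph{threshold array} of real numbers $c_{k,i}$,
where $k\in\{0,\dots,m-1\}$ and $i\in\N_1$.
It is \emph{dense} if, for each $k$,
there is some $c_{k,i}$ strictly between any two different values of $A$.
Let $I$ be the least $i$ for which the scores in $[c_{K,i},\infty)$
are the test score and exactly $K$ calibration scores;
if $K=m$, let $I:=\infty$.
Pairs are ordered lexicographically.
On observing $(K,I)=(k,i)$,
the \emph{ideal separation IRP} outputs $\URP((K,I)\le(k,i))$,
and the \emph{separation IRP} outputs
\begin{multline}\label{eq:Vovk}
  \IRP^{\infty}(m,k,i):=\frac{k}{m+1}\\
  +\max_{p\in\Delta_i}\sum_{j=1}^i\sum_{r=0}^k
  \frac{m!}{(m-k)!\,(r+1)!\,(k-r)!}\,
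  F_{j-1}^{m-k}\,p_j^{r+1}\,(1-F_j)^{k-r}.
\end{multline}
Here $\Delta_i$ is the set of probability vectors $p=(p_0,\dots,p_i)$,
$F_j:=p_0+\dots+p_j$, and $0^0:=1$.
For $i=\infty$ and $k\le m$, the definition is $\IRP^{\infty}(m,k,\infty):=(k+1)/(m+1)$.

Formula \eqref{eq:Vovk} has a simple meaning.
Say that $m+1$ numbers have a \emph{$k$-gap}
if the $(k+1)$th largest is strictly greater than the $(k+2)$th largest,
counting with multiplicity.
Let $g_k(p)$ be the probability that $m+1$ independent draws
from the distribution $p$ on $\{0,\dots,i\}$ have a $k$-gap, and set
\[
  t(k,i):=\max_{p\in\Delta_i}g_k(p),
  \qquad
  t(k,\infty):=1.
\]
This also makes sense for $i=0$, where it gives $t(k,0)=0$.

\begin{proposition}\label{prop:SIRP}
  For every threshold array and every pair $(k,i)$ for which $\IRP^{\infty}(m,k,i)$ is defined,
  \begin{equation}\label{eq:SIRP}
    \URP\bigl((K,I)\le(k,i)\bigr)
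    \le\frac{k+t(k,i)}{m+1}
    =\IRP^{\infty}(m,k,i).
  \end{equation}
  Furthermore, $\IRP^{\infty}(m,K,I)$ is an aggregating p-variable.
\end{proposition}

This is Proposition~6 of \citet{VovkIRP} without the continuity assumption.
The proof in Sect.~\ref{app:SIRP} recognizes the separation IRP as an instance of \eqref{eq:smooth}.
The polynomial in \eqref{eq:Vovk} is not needed for validity or domination;
we compute it only to confirm that the p-values are the same as Vovk's.

The next proposition, proved in Sect.~\ref{app:values}, contains his Proposition~8.
An exact recursion takes the place of his asymptotic expansion of a stationary point.

\begin{proposition}\label{prop:values}
  For $k<m$ and $i\in\N_1$,
  \begin{gather}
    t(k,i-1)<t(k,i)\le1-(i+1)^{-m-1},
    \label{eq:bounds}\\
    t(0,i)=\left(\frac{m}{m+1-t(0,i-1)}\right)^m.
    \label{eq:recursion}
  \end{gather}
  Hence $\IRP^{\infty}(m,k,i)$ is strictly increasing in $(k,i)$
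  and lies in $\bigl(\frac{k}{m+1},\frac{k+1}{m+1}\bigr]$,
  reaching the right end only for $i=\infty$.
  As $m\to\infty$,
  \[
    \IRP^{\infty}(m,0,1)=\frac{m^m}{(m+1)^{m+1}}\sim\frac{1}{\e m},
    \qquad
    \IRP^{\infty}(m,0,2)\sim\frac{\exp(\e^{-1}-1)}{m}.
  \]
\end{proposition}

For $m=9$, $k=0$, and $i=1,2,3$,
the recursion gives the p-values $3.87\%$, $5.53\%$, and $6.46\%$,
as in \citet[Table~3]{VovkIRP}.

\begin{corollary}
  Every separation IRP dominates the ICP with the same $A$.
  If its threshold array is dense,
  its p-value is strictly smaller whenever the conformal p-value is below~1.
\end{corollary}

\begin{proof}
  By Propositions~\ref{prop:SIRP} and~\ref{prop:values},
  it is an IRP whose output is at most $\Pi$, and less than $\Pi$ if $I<\infty$.
  If $\Pi<1$, some scores are smaller than the test score.
  Density gives a threshold $c_{K,i}$ between the largest of them and the test score,
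  and so $I<\infty$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Separation IRPs are ICPs smoothed by a p-value of the bag of scores.
Their validity is the usual counting argument,
and their advantage comes from the chance that IID scores all fall in one cell.

Such smoothing never takes the p-value below $K/(m+1)$.
For continuous $Q$ this restriction applies, almost surely, to every p-variable $P\le\Pi$:
the event $\{\Pi\le k/(m+1)\}$ already has probability $k/(m+1)$,
so $\{P\le k/(m+1)\}$ can exceed it only by a null set.
We have not tried to optimize within this restriction,
and we leave open which choices of $\tau_0,\dots,\tau_m$, if any,
make \eqref{eq:smooth} admissible.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}
\label{app:main}

Put $N:=k+1_E$ and $K_j:=\left|\{j'\ne j\mid\alpha_{j'}\ge\alpha_j\}\right|$ for $j=1,\dots,m+1$.
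At most $N$ indices satisfy $K_j<N$:
if there are $r\ge1$ of them, the one with the smallest score has $r-1\le K_j<N$.
Swapping $\alpha_j$ and $\alpha_{m+1}$ preserves $N$ and $Q^{m+1}$ and turns $K_j$ into $K$.
Therefore
\[
  (m+1)\,Q^{m+1}(K<N)
  =\int\left|\{j\mid K_j<N\}\right|\,\mathrm{d}Q^{m+1}
  \le k+Q^{m+1}(E),
\]
which gives \eqref{eq:count}.

For $\epsilon\in[0,1)$, let $k$ and $s$ be the integer and fractional parts of $(m+1)\epsilon$.
Then $\{P\le\epsilon\}=\{K<k+1_{\{\tau_k\le s\}}\}$,
and \eqref{eq:count} yields $\URP(P\le\epsilon)\le(k+s)/(m+1)=\epsilon$.
Like $K$ and the $\tau_k$, the function $P$ is symmetric in the calibration scores.
\qed

\subsection{Proof of Proposition~\ref{prop:inadmissible}}
\label{app:inadmissible}

Enumerate the rationals as $c_1,c_2,\dots$, and let
$J:=\min\{i\mid\min_j\alpha_j<c_i\le\max_j\alpha_j\}$.
This statistic is invariant, and it is finite unless all scores are equal.
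By \eqref{eq:pigeon}, $\URP(J\le i)\le1-(i+1)^{-m-1}$,
where the power is 0 for $i=\infty$.
By \eqref{eq:standard}, we may take every $\tau_k$ in Lemma~\ref{lem:main} to be $1-(J+1)^{-m-1}$.
This gives the required aggregating p-variable
\[
  P=\Pi-\frac{1}{(m+1)(J+1)^{m+1}}.
\]

If the ICP based on $A$ is non-trivial, some data sequence has unequal scores,
and the IRP based on $A$ and $P$ strictly dominates it.
A trivial ICP is strictly dominated by any non-trivial one,
such as the ICP that gives $(x,y)$ the score $1_{Y_0}(y)$.
\qed

\subsection{Proof of Proposition~\ref{prop:SIRP}}
\label{app:SIRP}

Define invariant statistics by $I_m:=\infty$ and, for $k<m$,
\[
  I_k:=\min\{i\mid\text{exactly $k+1$ of the $m+1$ scores lie in $[c_{k,i},\infty)$}\}.
\]
If $K=k$, the test score is the $(k+1)$th largest score,
so it belongs to any such ray containing $k+1$ scores.
Hence $I=I_K$, and
\[
  \{(K,I)\le(k,i)\}=\{K<k+1_{\{I_k\le i\}}\}.
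\]
For $k<m$ and $i<\infty$, consider the cells of $c_{k,1},\dots,c_{k,i}$,
and let $p\in\Delta_i$ list their $Q$-probabilities.
The event $I_k\le i$ says that the $(k+1)$th and $(k+2)$th largest scores lie in different cells,
that is, that the cell numbers of the scores have a $k$-gap.
Its probability is $g_k(p)$.
So $\URP(I_k\le i)\le t(k,i)$, which also holds for $i=\infty$.
Now \eqref{eq:count} gives the inequality in \eqref{eq:SIRP}.
By \eqref{eq:standard}, Lemma~\ref{lem:main} applies to $\tau_k:=t(k,I_k)$,
and so $(K+t(K,I))/(m+1)$ is an aggregating p-variable.

It remains to check the equality in \eqref{eq:SIRP}, which is a definition for $i=\infty$.
The draws from $p$ have a $k$-gap with upper end $j$
if and only if $m-k$ of them are less than $j$
and the minimum of the other $k+1$ is $j$.
Thus
\begin{equation}\label{eq:g}
  g_k(p)=\binom{m+1}{k+1}\sum_{j=1}^i F_{j-1}^{m-k}
  \Bigl((p_j+1-F_j)^{k+1}-(1-F_j)^{k+1}\Bigr).
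\end{equation}
By the binomial theorem, the bracket is $\sum_{r=0}^k\binom{k+1}{r+1}p_j^{r+1}(1-F_j)^{k-r}$.
So $g_k(p)/(m+1)$ is the double sum in \eqref{eq:Vovk}.
\qed

\subsection{Proof of Proposition~\ref{prop:values}}
\label{app:values}

Equal draws have no gap, so \eqref{eq:pigeon} gives the upper bound in \eqref{eq:bounds}.
For the lower bound, take $p\in\Delta_{i-1}$ attaining $t(k,i-1)$,
and split a value of positive probability into two adjacent values
by tossing a fair coin for each draw.
An existing $k$-gap survives.
With positive probability a new one appears,
as when all draws take that value and exactly $k+1$ coins choose the upper half.
The claims about monotonicity and range follow from \eqref{eq:SIRP}, \eqref{eq:bounds}, and $t(k,0)=0$.

Write $p\in\Delta_i$ as $(xp',1-x)$ with $p'\in\Delta_{i-1}$ and $x\in[0,1]$.
By \eqref{eq:g},
\[
  g_0(p)=x^{m+1}g_0(p')+(m+1)x^m(1-x).
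\]
Maximizing over $p'$ leaves $x^m(m+1-bx)$, where $b:=m+1-t(0,i-1)\ge m$.
Its derivative is $(m+1)x^{m-1}(m-bx)$, so its maximum is $(m/b)^m$, which is \eqref{eq:recursion}.
Finally, as $m\to\infty$,
\[
  t(0,1)=\Bigl(1+\frac1m\Bigr)^{-m}\to\e^{-1},
  \qquad
  t(0,2)=\Bigl(1+\frac{1-t(0,1)}{m}\Bigr)^{-m}\to\exp(\e^{-1}-1),
\]
and it remains to divide by $m+1$.
\qed

\end{document}
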